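\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kb}{\kappa_{\mathrm b}}
\newcommand{\kq}{\kappa_{\mathrm q}}
\newcommand{\Rb}{R_{\mathrm b}}
\newcommand{\Rq}{R_{\mathrm q}}

\begin{document}

\title{Exact capacities for quantum data hiding over noisy links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum data hiding, a message is divided among receivers who can read it by joining their systems, but who learn nothing by local operations and classical communication. We determine the optimal rate of this task for a range of noisy channels, with security required for every pair of messages. Suppose that each receiver is reached through an independent memoryless link. We attach to each link a number, its discord rate, and prove that the bit-hiding capacity is at most the sum of these numbers minus the largest one. The bound is attained by arbitrary finite-dimensional links that are sufficiently close to noiseless, and by Pauli, erasure and bosonic attenuator links under explicit low-noise conditions. For a Pauli link, the discord rate is the entanglement-assisted classical capacity minus the unassisted one. For identical dephasing, erasure or pure-loss links, we find the qubit-hiding capacity in closed form, at every noise level and for any number of receivers. We also give a single-letter upper bound for every finite-dimensional broadcast channel with two receivers. It is tight for isometric channels, and the same argument gives the hiding capacity of the lossless beamsplitter.
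\end{abstract}

\section{Introduction}

Classical secret sharing offers no protection once all the shareholders can talk to each other, since a classical share can be read out over the telephone. Quantum shares behave differently. Terhal, DiVincenzo and Leung discovered encodings that a joint measurement decodes, but that reveal almost nothing under local operations and classical communication (LOCC) \cite{TDL01,DLT02}. This effect, quantum data hiding, also protects quantum messages \cite{DHT03}. Hayden, Leung, Shor and Winter showed that two noiseless $d$-dimensional shares can hide about $\log d$ qubits \cite{HLSW04}, and multiparty schemes followed \cite{HLS05}. Later work has found the optimal hiding ratios \cite{LPW18,Li26}, treated continuous variables \cite{Lami21}, and constructed separable orthogonal hiding states \cite{ML25}.

In practice the shares must travel through noisy channels. Lupo, Wilde and Lloyd asked how much can then be hidden \cite{LWL16}. They defined a bit-hiding capacity and suggested studying a qubit-hiding capacity as well. They proved a regularized upper bound, a limit on coherent-state encodings, and a lower bound for channels that preserve the maximally mixed state. Their bounds do not meet. More recently, Liu {\it et al.} studied pairs of noisy scrambled states that are hidden from an observer of a subsystem \cite{Liu26}. We are not aware of an exact hiding capacity for any of the standard noise models.

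Here we obtain such capacities when each receiver has an independent link to the sender. For two identical links, the bit-hiding capacity $\kb$ and the qubit-hiding capacity $\kq$ include the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Link & Capacity & Range\\ \hline
Qubit dephasing, error probability $p$ & $\kb=\kq=1-h(p)$ & all $p$\\
Qubit depolarizing, error probability $p$ & $\kb=\kq=1-h(p)-p\log3+h(2p/3)$ & $p\le0.102$\\
Qudit erasure, survival probability $t$ & $\kb=t\log d$ & $t\ge2/3$\\
 & $\kq=\min\{t,\,4t-2\}_+\log d$ & all $t$\\
Pure loss, transmissivity $\eta$, high-energy limit & $\kq=\min\{\frac1\eta\log\frac1{1-\eta},\,2\log\frac\eta{1-\eta}\}_+$ & $0<\eta<1$
\end{tabular}
\end{center}
Except for dephasing, these rates can exceed the quantum capacity of a single link. Correcting the errors on each link and then running a noiseless scheme is therefore suboptimal. The reason is that the noise supplies part of the randomness that hides the message.

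As in \cite{TDL01,HLSW04}, we require that no two messages can be told apart. The definition in \cite{LWL16} asks only for security on average over a uniform message. Our lower bounds apply to the capacity defined there, whereas our upper bounds use the stronger requirement. As in \cite{LWL16}, the receivers have no access to the environment of the channel.

After defining the capacities, we prove an upper bound for independent links in terms of quantum discord \cite{OZ01}, a quantity previously related to locking and hiding in \cite{Boixo11,PNC14}. We evaluate the bound for several families and then prove a coding theorem that meets it under the conditions listed in Theorem~\ref{exact}. The code is a random subsystem code of the kind used in \cite{HLSW04}. The new step is the security proof. A net argument, as in \cite{HLSW04,LWL16}, pays for the full dimension of a receiver's system. We pay only for the coherent information of that receiver's link, and we gain the entropy that the other receivers cannot avoid when they measure. The main tool is an inequality from compressed sensing \cite{KMR14}; chaining was used earlier for randomizing channels by Aubrun \cite{A09}. Finally, we treat isometric broadcast channels, including the beamsplitter studied in \cite{LWL16}.

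\section{Preliminaries}

Logarithms are binary, $h$ is the binary entropy, $g(x)=(x+1)\log(x+1)-x\log x$, and $x_+=\max\{x,0\}$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letter $c$ denotes absolute constants. For standard facts about entropies, typical subspaces and capacities see \cite{W17}. We use the following continuity bound \cite{Win16}: if $\|\omega_{TB}-\omega'_{TB}\|_1\le\varepsilon$, then the two values of $S(T|B)$ differ by at most $\varepsilon\log\dim T+2$.

A measurement is {\it separable} if its POVM elements are sums of tensor products of positive operators. In infinite dimensions we require this after compression to any finite-dimensional local subspaces. Every LOCC measurement is separable, whatever the number of rounds. Continuous outcomes are treated as limits of finite binnings.

A {\it link} is a channel $\cN_{A\to B}$, with Stinespring isometry $V:A\to BE$. For an input state $\rho$, let $\psi_{PBE}$ be the result of applying $V$ to a purification of $\rho$ on $PA$. We write $S(A)=S(\rho)$, and
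\begin{equation}
J(\rho)=S(B)-S(E)\le S(A)
\end{equation}
for the coherent information. For a measurement $\cM$ of $B$ with outcome $Y$, put
\begin{equation}
\Delta_\cM(\rho)=I(P;B)-I(P;Y),\qquad \Delta(\rho)=\inf_\cM\Delta_\cM(\rho).
\end{equation}
Thus $\Delta(\rho)$ is the discord of $\psi_{PB}$. For an input on $A^n$, the same symbols refer to $\cN^{\otimes n}$. Rank-one measurements suffice in the infimum, and for them
\begin{equation}\label{rankone}
\Delta_\cM(\rho)=J(\rho)+S(P|Y)=J(\rho)+S(E|Y).
\end{equation}
In finite dimensions this gives $\Delta(\rho)=J(\rho)+E_F(\psi_{PE})$, where $E_F$ is the entanglement of formation \cite{KW04}. In particular, $\Delta$ is continuous. The regularization of $E_F$ is the entanglement cost $E_C$ \cite{HHT01}.

For a bosonic input, we allow a mean photon number of at most $nN$ in $n$ uses, averaged over the messages. All the entropies that we need are then finite.

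\section{Quantum data hiding capacities}

Let $\cN$ be a broadcast channel with receivers $B_1,\dots,B_\ell$, where $\ell\ge2$ is fixed. We say that it consists of {\it independent links} if $\cN=\cN_1\otimes\cdots\otimes\cN_\ell$, with $\cN_j:A_j\to B_j$. The sender may entangle the inputs of different links.

\begin{definition}[Bit-hiding protocol]
An $(n,M,\varepsilon)$ bit-hiding protocol consists of inputs $\rho(1),\dots,\rho(M)$ to $\cN^{\otimes n}$ and a joint POVM $\{\Lambda_x\}$ with the following properties.
\begin{itemize}
\item {\it (Correctness)} $\frac1M\sum_x\Tr[\Lambda_x\cN^{\otimes n}(\rho(x))]\ge1-\varepsilon$.
\item {\it (Security)} $\|\cM\circ\cN^{\otimes n}(\rho(x)-\rho(x'))\|_1\le\varepsilon$ for all $x,x'$ and all LOCC measurements $\cM$.
\end{itemize}
\end{definition}

\begin{definition}[Qubit-hiding protocol]
An $(n,M,\varepsilon)$ qubit-hiding protocol consists of an encoding channel $\mathcal E$ on $\mathbb C^M$ and a joint decoding channel $\mathcal D$ with the following properties, in which $T$ is an $M$-dimensional reference system.
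\begin{itemize}
\item {\it (Correctness)} $\|(\mathrm{id}_T\otimes\mathcal D\circ\cN^{\otimes n}\circ\mathcal E)(\Phi)-\Phi\|_1\le\varepsilon$ for the maximally entangled state $\Phi$.
\item {\it (Security)} $\|(\mathrm{id}_T\otimes\cM\circ\cN^{\otimes n}\circ\mathcal E)(\tau-\tau')\|_1\le\varepsilon$ for all states with $\tau_T=\tau'_T$ and all LOCC measurements $\cM$.
\end{itemize}
\end{definition}

\begin{definition}[Capacities]
A rate $R$ is achievable if there are $(n,M_n,\varepsilon_n)$ protocols with $\varepsilon_n\to0$ and $\liminf\frac1n\log M_n\ge R$. The suprema of the achievable bit-hiding and qubit-hiding rates are $\kb$ and $\kq$.
\end{definition}

Encoding basis states shows that $\kq\le\kb$. Also, $\kq$ is at most the quantum capacity $Q$ of $\cN$ to the united receivers.

\section{Regularized upper bound for independent links}

Define the {\it discord rate} of a link by
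\begin{equation}
D(\cN)=\limsup_{n\to\infty}\frac1n\sup_{\rho_{A^n}}\Delta(\rho_{A^n}),
\end{equation}
where the supremum respects the energy constraint, if there is one. For a vector $D=(D_1,\dots,D_\ell)$, put
\begin{equation}
\Rb(D)=\sum_jD_j-\max_jD_j,\qquad \Rq(D)=\min\Big\{\Rb(D),\ \frac12\sum_jD_j\Big\}.
\end{equation}
For two receivers, both equal $\min\{D_1,D_2\}$.

\begin{theorem}\label{upper}
For independent links with discord rates $D_j=D(\cN_j)$,
\begin{equation}
\kb\le\Rb(D),\qquad\kq\le\min\{Q,\Rq(D)\}.
\end{equation}
\end{theorem}

The proof rests on the fact that side information cannot increase the loss caused by a measurement.

\begin{lemma}\label{loss}
If the input $\rho_A$ is extended to any state on $TT'A$, then
\begin{equation}\label{losseq}
I(T;B|T')-I(T;Y|T')\le\Delta_\cM(\rho).
\end{equation}
Moreover, $\Delta_\cM$ is concave, and $\Delta_{\cM_1\otimes\cM_2}(\rho_{12})\le\Delta_{\cM_1}(\rho_1)+\Delta_{\cM_2}(\rho_2)$.
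\end{lemma}

\begin{IEEEproof}
Put $f(T)=I(T;B)-I(T;Y)\ge0$. By the chain rule, the left side of \eqref{losseq} is $f(TT')-f(T')$, and by data processing it is nonnegative. So $f$ does not decrease when a system is added. On a purifying system $f$ equals $\Delta_\cM(\rho)$, which proves \eqref{losseq}. For concavity, let $T'$ label the components of a mixture and let $T$ purify each component. For subadditivity, measure the outputs one after the other, and apply \eqref{losseq} with $T=P$ and with the other output as $T'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
Take a sequence of bit-hiding protocols with $\varepsilon\to0$, and let $T$ be a uniform message. Let $\rho_j$ be the average input to the $n$ uses of link $j$. Choose measurements with outcomes $Y_j$ such that $\Delta_{\cM_j}(\rho_j)\le nD_j+o(n)$. Fix $i$, and let all other receivers measure. Applying \eqref{losseq} once for each of them gives
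\begin{equation}\label{tele}
I(T;B_1^n\cdots B_\ell^n)-I\big(T;B_i^n(Y_j)_{j\ne i}\big)\le n\sum_{j\ne i}D_j+o(n).
\end{equation}
By Fano's inequality, the first term is at least $(1-\varepsilon)\log M-1$. Receiver $i$ can collect the outcomes and then perform any measurement. Security therefore implies that the states of $B_i^n(Y_j)_{j\ne i}$ for any two messages are $\varepsilon$-close in trace norm. By continuity, the second term is at most $\varepsilon\log M+2$. Hence $\kb\le\sum_{j\ne i}D_j$ for every $i$.

For a qubit-hiding protocol, let $T$ be the reference in $\Phi$ and let all the receivers measure. Correctness makes the first term of \eqref{tele} at least $(2-\varepsilon)\log M-2$. Security, applied to $\Phi$ and the maximally mixed state, gives $I(T;Y_1\cdots Y_\ell)\le\varepsilon\log M+2$. Hence $2\kq\le\sum_jD_j$.
\end{IEEEproof}

\section{Evaluation of the discord rate}

By \eqref{rankone}, the discord is the coherent information plus the entanglement that remains between $P$ and $E$ after the measurement. For coding, we need this entanglement to remain with high probability, and not only on average.

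For a matrix $X$ and $r>0$, let $\mu_r(X)$ be the sum of its $\lfloor r\rfloor$ largest squared singular values. Each of the other squared singular values is at most $\|X\|_2^2/r$. For a vector $u$ of $B^n$, put
\begin{equation}
\psi(u)=\langle u|V^{\otimes n}\sqrt{\rho^{\otimes n}}:A^n\to E^n.
\end{equation}
Its singular values are the Schmidt coefficients of the unnormalized state of $P^nE^n$ after the outcome $u$.

\begin{definition}[Residual rate]
A number $s\ge0$ is a residual rate of the input $\rho$ if, for every $s'<s$ and with $r=2^{ns'}$,
\begin{equation}
\lim_{n\to\infty}\ \sup\sum_y\mu_r(\psi(u_y))=0.
\end{equation}
The supremum is over finite families of vectors with $\sum_y|u_y\rangle\langle u_y|\le\II$.
\end{definition}

If $s$ is a residual rate, every rank-one measurement has $S(P^n|Y)\ge ns-o(n)$. Therefore
\begin{equation}\label{easy}
J(\rho)+s\le D(\cN).
\end{equation}

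\begin{proposition}\label{rates}
In each of the following cases, $s$ is a residual rate of the stated input, and $D(\cN)=J+s$.
\begin{enumerate}
\item[(i)] A finite-dimensional link that is injective as a linear map. The input maximizes $J(\rho)+E_C(\psi_{PE})$ over single-use states, and $s=E_C(\psi_{PE})$.
\item[(ii)] A Pauli link on $\mathbb C^d$, which applies the Weyl operators with a distribution $p$. The input is maximally mixed, $J=\log d-H(p)$, and $s=\log d-C(\cN)$. Hence $D(\cN)=C_E(\cN)-C(\cN)$, where $C_E$ and $C$ are the classical capacities with and without entanglement assistance.
\item[(iii)] An erasure link on $\mathbb C^d$ with survival probability $t$. The input is maximally mixed, $J=(2t-1)\log d$, and $s=(1-t)\log d$.
\item[(iv)] A bosonic attenuator with transmissivity $\eta\in(0,1)$, environment photon number $N_{\rm th}\ge0$, and constraint $N>0$. The input is thermal with mean photon number $N$, and
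\begin{equation}
s=g(N_0),\qquad N_0=\frac{(1-\eta)(1+N_{\rm th})N}{1+N_B},\qquad N_B=\eta N+(1-\eta)N_{\rm th}.
\end{equation}
For pure loss, that is, $N_{\rm th}=0$, we have $J=g(\eta N)-g((1-\eta)N)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
In view of \eqref{easy}, we must check the residual rate and show that $D(\cN)\le J+s$.

(i) We use the recent strong converse for entanglement cost \cite[Theorem 8]{EC26}. It states that, for a finite-dimensional bipartite state $\omega$ and $0\le s'<E_C(\omega)$, the largest fidelity with $\omega^{\otimes n}$ that LOCC can reach from $ns'$ ebits tends to zero. Suppose that $\sum_y\mu_r(\psi(u_y))=f>0$. Truncate each conditional vector on $P^nE^n$ to its $\lfloor r\rfloor$ largest Schmidt terms, and normalize the mixture of the truncated vectors. This state can be prepared from $\log r$ ebits, and by Uhlmann's theorem its squared fidelity with $\psi_{PE}^{\otimes n}$ is at least $f$. So $E_C(\psi_{PE})$ is a residual rate for every input to every finite-dimensional link.

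For the upper bound, concavity lets us choose a permutation-invariant maximizer $\rho_n$ of $\Delta$ on $A^n$. Apply a fixed informationally complete measurement to each of the first $m$ outputs, and call the joint outcome $o$. Divide the other outputs into blocks of length $k$, discarding any remainder. Given $o$, all blocks have the same input state $\rho_o$, and we measure each block optimally for it. Lemma~\ref{loss} gives
\begin{equation}\label{definetti}
\Delta(\rho_n)\le2(m+k)\log\dim B+\frac nk\sum_o\Pr(o)\,\Delta(\rho_o).
\end{equation}
The last sum is a continuous function of the marginal of $\rho_n$ on $m+k$ systems. By the quantum de Finetti theorem, along a subsequence that attains $D(\cN)$ these marginals converge, for all $m$ and $k$, to $\int\sigma^{\otimes(m+k)}d\pi(\sigma)$ for a single probability measure $\pi$. In the limit, $\rho_o=\EE[\sigma^{\otimes k}|o]$. Since the link is injective, the infinite sequence of outcomes determines $\sigma$. Thus $\rho_o\to\sigma^{\otimes k}$ almost surely as $m\to\infty$, and
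\begin{equation}
D(\cN)\le\max_\sigma\frac1k\Delta(\sigma^{\otimes k})\qquad\text{for every }k.
\end{equation}
Along $k=1,2,4,\dots$, the continuous functions $\Delta(\sigma^{\otimes k})/k$ decrease to $J+E_C$. By compactness, the limit function has a maximum, and their maxima converge to it.

(ii) Let $S_k$ be the minimum output entropy of $\cN^{\otimes k}$. By covariance, $C(\cN)=\log d-\lim S_k/k$ \cite{Hol02}, so $s=\lim S_k/k$. The adjoint $\cN^\dagger$ is conjugate to $\cN$ by the parity unitary, and so has the same $S_k$. Since $\psi(u)^\dagger\psi(u)=d^{-k}\cN^{\dagger\otimes k}(|u\rangle\langle u|)$, we have $E_F(\psi_{PE}^{\otimes k})\ge S_k$. The first paragraph of (i) then shows that $s$ is a residual rate.

Now let $u$ attain $S_k$ for the adjoint, and let $\cM$ be the POVM formed by the Weyl orbit of $u$. The function $\Delta_\cM$ is concave and Weyl invariant. It is therefore largest at the maximally mixed input, where it equals $kJ+S_k$. Subadditivity gives $D(\cN)\le J+S_k/k$ for every $k$. Finally, $C_E(\cN)=2\log d-H(p)$.

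(iii) The operator $\psi(u)^\dagger\psi(u)$ is a sum over erasure patterns of positive operators that act as the identity on the erased positions. With $m$ erasures, the $\lfloor r\rfloor$ largest eigenvalues of such a term carry at most a fraction $r/d^m$ of its trace. Summed over $y$, these traces are at most the probability of the pattern. The residual rate follows from the law of large numbers and the subadditivity of the sum of the largest eigenvalues. For the upper bound, measuring in a basis that contains the erasure flag gives $\Delta_\cM(\rho)=tS(\rho)\le t\log d$.

(iv) We use the decomposition of \cite{Pir14}. The Gaussian state $\psi_{PB}$ has photon numbers $N$ and $N_B$, and correlation $\sqrt{\eta N(N+1)}$. It is obtained from a two-mode squeezed vacuum with photon number $N_B$ by applying to $P$ the gauge-covariant Gaussian channel $\mathcal G$ that has gain $\gamma=\eta N(N+1)/(N_B(N_B+1))$ and adds $N_0=N-\gamma N_B$ photons. This is a valid channel, because $N_0\ge0$ and $N_0+1-\gamma=(N+1)(1-\eta N/N_B)\ge0$. Every conditional state of $P^n$ is therefore an output of $\mathcal G^{\otimes n}$. By \cite[Theorem 1]{GHM15}, every output of a multimode gauge-covariant Gaussian channel is majorized by its output on the vacuum. Here that is the $n$-fold thermal state with photon number $N_0$, whose $2^{ns'}$ largest eigenvalues have vanishing sum when $s'<g(N_0)$.

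For the upper bound, let $\cM$ be heterodyne detection. On the thermal input, $\Delta_\cM=J+g(N_0)$. By Lemma~\ref{loss} and phase covariance, it suffices to consider phase-invariant one-mode inputs $\rho$. Let $\sigma$ be thermal with the same photon number. For $X\in\{B,E,Y,EY\}$, the logarithm of $\sigma_X$ is, on its support, quadratic in the quadratures and in the outcome. The state $\rho_X$ lies in that support and has the same first and second moments. Hence $S(\sigma_X)-S(\rho_X)$ equals the relative entropy $S_X:=S(\rho_X\|\sigma_X)$, with differential entropy used for $Y$. By \eqref{rankone} and data processing,
\begin{equation}
\Delta_\cM(\sigma)-\Delta_\cM(\rho)=(S_B-S_Y)+(S_{EY}-S_E)\ge0.
\end{equation}
The thermal value is thus the maximum at each photon number. It is a concave nonnegative function on $[0,\infty)$, and so it is nondecreasing.
\end{IEEEproof}

\section{Lower bound and exact capacities}

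\begin{theorem}\label{main}
Consider independent links with inputs $\rho_j$, coherent informations $J_j$ and residual rates $s_j$. Each link is finite dimensional or is an attenuator with its thermal input. Assume for each $j$ that either $S(E_j)\le S(A_j)$, or the link, $\rho_j$ and $s_j$ are as in Proposition~\ref{rates}(iii). Put $J=\sum_jJ_j$ and $\tilde D_j=J_j+s_j$. Then
\begin{equation}
\kb\ge\min\{J,\Rb(\tilde D)\},\qquad\kq\ge\min\{J,\Rq(\tilde D)\}.
\end{equation}
These rates are achievable with security against all separable measurements.
\end{theorem}

Before giving the proof, we combine this with the upper bound.

\begin{theorem}\label{exact}
Consider independent links with discord rates $D_j$.
\begin{enumerate}
\item[(a)] Let the links be finite dimensional and injective, so that $D_j=\max_\rho[J(\rho)+E_C(\psi_{PE})]$, and let $\beta_j=\max_\rho S(E_j)$. If $2\beta_j\le D_j$ for all $j$ and $\sum_j\beta_j\le\max_jD_j$, then
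\begin{equation}
\kb=\Rb(D),\qquad\kq=\Rq(D).
\end{equation}
For fixed $\ell$ and fixed dimensions at least two, this covers all links in a neighborhood of the identity channels.
\item[(b)] Let each link be a Pauli link with $H(p)\le\log d$, an erasure link, or an attenuator with $S(E)\le g(N)$ on its thermal input. The last condition always holds for pure loss. Let $J$ be the sum of the coherent informations in Proposition~\ref{rates}. If $J\ge\Rb(D)$, then $\kb=\Rb(D)$. If $J\ge\Rq(D)$, then $\kq=\Rq(D)$.
\item[(c)] If each link is a dephasing Pauli link, an erasure link with $t\ge1/2$, or a pure-loss link with $\eta\ge1/2$, then
\begin{equation}
\kq=\min\{J,\Rq(D)\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In (a), take the inputs of Proposition~\ref{rates}(i). Since $E_C(\psi_{PE})\le S(E)$, we have $J_j\ge D_j-\beta_j$. Hence $S(A_j)\ge J_j\ge\beta_j\ge S(E_j)$ and $J\ge\Rb(D)$, so Theorems~\ref{upper} and~\ref{main} agree. Near the identity channel, a link is injective, $\beta_j$ is close to zero, and $D_j$ is at least a number close to $\log\dim A_j$. Part (b) follows directly from the two theorems and Proposition~\ref{rates}. In (c) the links are degradable, and the stated inputs maximize their coherent informations, so $Q=J$ \cite{DS05,WQ18}.
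\end{IEEEproof}

As an example, take $\ell$ identical dephasing, erasure or pure-loss links. When $t\le1/2$ or $\eta\le1/2$, the channel is antidegradable and $Q=0$. So at every noise level
\begin{equation}
\kq=\ell\,\min\{J_1,\,D_1/2\}_+.
\end{equation}
For pure loss,
\begin{equation}
D_1=g(\eta N)-g((1-\eta)N)+g\Big(\frac{(1-\eta)N}{1+\eta N}\Big).
\end{equation}
As $N\to\infty$, we have $D_1\to\frac1\eta\log\frac1{1-\eta}$ and $J_1\to\log\frac{\eta}{1-\eta}$.

For two identical links, the condition $J\ge\Rb(D)$ in (b) reads $J_1\ge s_1$. For dephasing, $s_1=0$ and it always holds. For erasure it reads $t\ge2/3$. For a qubit link that applies each nontrivial Pauli error with probability $p/3$, where $p\le3/4$, we have $J_1=1-h(p)-p\log3$, and King's additivity theorem \cite{King02} gives $s_1=h(2p/3)$. The condition then holds for $p\le0.102$. This gives the table in the Introduction.

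\subsection{Proof of Theorem \ref{main}}

We first assume that $S(E_j)\le S(A_j)$ for all $j$, and return to erasure links at the end. Write $x\lesssim y$ for $x\le2^{o(n)}y$. Put
\begin{equation}
a_j=2^{nS(A_j)},\qquad b_j=2^{nS(B_j)},\qquad e_j=2^{nS(E_j)}.
\end{equation}
Use weakly typical subspaces whose width tends to zero sufficiently slowly. Let $\hat\rho_j$ be the normalized restriction of $\rho_j^{\otimes n}$ to its typical subspace $\hat A_j$. Let $\Pi_{B_j}$ and $\Pi_{E_j}$ be the typical projectors of the outputs. The three dimensions are $\lesssim a_j$, $b_j$ and $e_j$. Define
\begin{equation}
\Psi_j=(\Pi_{B_j}\otimes\Pi_{E_j})V_j^{\otimes n}\sqrt{\hat\rho_j},\qquad\Psi_j(u)=\langle u|\Psi_j,\qquad\sigma_j=\Tr_E\Psi_j\Psi_j^\dagger.
\end{equation}
We need three properties:
\begin{gather}
\|\Psi_j-V_j^{\otimes n}\sqrt{\hat\rho_j}\|_2\to0,\label{T1}\\
\|\Psi_j^\dagger\Psi_j\|\le\|\hat\rho_j\|\lesssim1/a_j,\qquad\|\sigma_j\|\lesssim1/b_j,\qquad\|\Tr_B\Psi_j\Psi_j^\dagger\|\lesssim1/e_j,\label{T2}\\
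\sup\sum_y\mu_{r_j}(\Psi_j(u_y))\to0\quad\text{for some }r_j\gtrsim2^{ns_j}.\label{T3}
\end{gather}
The supremum is again over families with $\sum_y|u_y\rangle\langle u_y|\le\II$. The first two properties follow from typicality and $\hat\rho_j\le2\rho_j^{\otimes n}$. For the third, let $s'$ increase slowly to $s_j$ in the definition of a residual rate. Since $\sqrt{\mu_r}$ is a seminorm bounded by $\|\cdot\|_2$, replacing $\psi$ by $\Psi_j$ changes the square root of the sum by at most $\|\Psi_j-V_j^{\otimes n}(\rho_j^{\otimes n})^{1/2}\|_2=o(1)$.

Let $\hat A$, $\hat\rho$, $\Psi$ and $\sigma$ be the tensor products over $j$, let $\mathbf V=\bigotimes_jV_j^{\otimes n}$, and let $a,b,e$ be the products of the $a_j,b_j,e_j$. Fix $R>0$ below the claimed rate. Choose $\zeta>0$ so that
\begin{equation}\label{choice}
R+\zeta<J,\qquad R+\zeta<\sum_{j\ne i}\tilde D_j\ \text{ for all }i,
\end{equation}
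and, in the case of qubits, $2R+\zeta<\sum_j\tilde D_j$. Set
\begin{equation}
M=\lceil2^{nR}\rceil,\qquad K=\lceil2^{n(J-R-\zeta)}\rceil,\qquad L=MK.
\end{equation}
Let $G:\mathbb C^M\otimes\mathbb C^K\to\hat A$ have independent standard complex Gaussian entries. Let $U$ be the isometry in the polar decomposition of $\sqrt{\hat\rho}\,G$. The encoder is
\begin{equation}
\mathcal E(\tau)=U(\tau\otimes\II_K/K)U^\dagger,
\end{equation}
and classical messages are encoded as basis states. For a thermal input, every state in $\hat A_j$ has at most $nN+o(n)$ photons. Adding $o(n)$ vacuum uses therefore meets the energy constraint.

Below, limits of random quantities are in probability. Apply \eqref{opnorm} of the Appendix to $X=\sqrt{\hat\rho}$ and to $X=\mathbf V\sqrt{\hat\rho}-\Psi$. In both cases $L\|X\|^2\lesssim L/a\lesssim2^{-n\zeta}$. With \eqref{T1}, this gives $\|G^\dagger\hat\rho G-\II\|\to0$ and $\|(\mathbf V\sqrt{\hat\rho}-\Psi)G\|\to0$. Consequently
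\begin{equation}\label{close}
\|\mathbf VU-W\|\to0,\qquad W:=\Psi G.
\end{equation}
We may thus replace $\mathbf VU$ by $W$, at a cost of $o(1)$ in trace norm, uniformly over all inputs and reference systems.

\subsubsection{Correctness}

This part is the usual decoupling argument for Gaussian codes \cite{HSW08,HHWY08}. Apply $W$ to half of an $L$-dimensional maximally entangled state. If $\xi_1,\dots,\xi_L$ are the columns of $G$, the resulting operator on the reference and the environment is
\begin{equation}
\Omega=\frac1L\sum_{k,k'}|k\rangle\langle k'|\otimes\Tr_B[\Psi\xi_k\xi_{k'}^\dagger\Psi^\dagger].
\end{equation}
Its mean is $(\II/L)\otimes\Tr_B\Psi\Psi^\dagger$. The entries of $\xi_k\xi_{k'}^\dagger-\delta_{kk'}\II$ are orthonormal random variables. Also $\|\Tr_B|x\rangle\langle x'|\|_2^2=\Tr[x_Bx'_B]$, where $x_B=\Tr_E|x\rangle\langle x|$. It follows that $\EE\|\Omega-\EE\Omega\|_2^2=\Tr\sigma^2\lesssim1/b$, and so
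\begin{equation}
\EE\|\Omega-\EE\Omega\|_1\lesssim\sqrt{Le/b}\lesssim2^{-n\zeta/2}.
\end{equation}
By \eqref{close} and Uhlmann's theorem, a joint decoder restores the maximally entangled state with error $o(1)$. Discarding the $K$-dimensional factors proves correctness.

\subsubsection{Security}

We bound the probability of every product outcome from below by a number that does not depend on the message. We then show that these numbers sum to nearly one for every separable measurement.

Let $u=(u_1,\dots,u_\ell)$, with $u_j$ a unit vector in the range of $\Pi_{B_j}$. Let $z$ range over the basis vectors of $\mathbb C^M$ for bits, and over all unit vectors for qubits. The weight of the outcome $u$ on the message $z$ is
\begin{equation}
p(u,z)=\frac1K\Big\|\Big(\bigotimes_j\Psi_j(u_j)\Big)G\,(z\otimes\II_K)\Big\|_2^2.
\end{equation}
Its mean is $\prod_jq_j(u_j)$, where $q_j(u_j)=\|\Psi_j(u_j)\|_2^2=\langle u_j|\sigma_j|u_j\rangle$.

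{\it Step 1: damping the large singular values.} Put $\lambda_j=n\|\sigma_j\|/r_j$ and
\begin{equation}
F_j(X)=X(\II+X^\dagger X/\lambda_j)^{-1},\qquad\tilde q_j(u_j)=\|F_j(\Psi_j(u_j))\|_2^2.
\end{equation}
Then $F_j(X)^\dagger F_j(X)\le X^\dagger X$ and $\|F_j(X)\|^2\le\lambda_j$. The map $F_j$ is also $1$-Lipschitz in operator norm. Indeed, if $H$ is the Hermitian dilation of $X$, then $F_j(X)$ is an off-diagonal block of
\begin{equation}
\frac{\lambda_j}2\Big[(H+i\sqrt{\lambda_j})^{-1}+(H-i\sqrt{\lambda_j})^{-1}\Big],
\end{equation}
and each resolvent is $\lambda_j^{-1}$-Lipschitz. The squared singular values of $\Psi_j(u_j)$ that are not counted in $\mu_{r_j}$ are at most $\lambda_j/n$. The map $F_j$ reduces each of them by a fraction at most $2/n$. Therefore
\begin{equation}\label{damp}
0\le q_j(u_j)-\tilde q_j(u_j)\le\mu_{r_j}(\Psi_j(u_j))+\frac2n\,q_j(u_j).
\end{equation}

{\it Step 2: uniform concentration.} Consider the sets of matrices
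\begin{equation}
\cA_0=\{z^{\mathsf T}\otimes\II_K/\sqrt K\},\qquad\cA_j=\{F_j(\Psi_j(u_j)):\|u_j\|\le1\},
\end{equation}
and the set $\cA$ of tensor products with one factor from each. As in the Appendix, $\phi$ and $\nu$ denote the radii of a set in the Hilbert--Schmidt and operator norms, and $\Gamma$ is defined by \eqref{Gamma}. Put $m=\ln(2M)$ for bits and $m=M$ for qubits. Counting in the first case, and the volume bound for nets in the second, give
\begin{equation}
\phi(\cA_0)=1,\qquad\nu(\cA_0)^2=1/K,\qquad\Gamma(\cA_0)^2\le cm/K.
\end{equation}
For $j\ge1$, we claim that
\begin{equation}\label{key}
\phi(\cA_j)^2\lesssim\frac1{b_j},\qquad\nu(\cA_j)^2\lesssim\frac1{b_jr_j},\qquad\Gamma(\cA_j)^2\lesssim\frac1{e_j}.
\end{equation}
The first two bounds follow from \eqref{T2} and Step 1. For the third, summing over an orthonormal basis $\{f_k\}$ of the range of $\Pi_{B_j}$ gives
\begin{equation}
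\sum_k\Psi_j(f_k)\Psi_j(f_k)^\dagger=\Tr_B\Psi_j\Psi_j^\dagger,\qquad\sum_k\Psi_j(f_k)^\dagger\Psi_j(f_k)=\Psi_j^\dagger\Psi_j.
\end{equation}
Both have norm $\lesssim1/e_j$, by \eqref{T2} and the assumption $e_j\le a_j$. Lemma~\ref{linear} gives the claimed bound for the set $\{\Psi_j(u_j)\}$. Applying the $1$-Lipschitz map $F_j$, which fixes zero, does not increase $\Gamma$.

Lemma~\ref{tensor} now yields $b\,\phi(\cA)^2\lesssim1$ and
\begin{equation}
b\,\Gamma(\cA)^2\lesssim\theta:=\frac1K\Big[\sum_i\frac{b_i}{e_i}\prod_{j\ne i}\frac1{r_j}+m\prod_j\frac1{r_j}\Big].
\end{equation}
The $i$th term has exponent at most $R+\zeta-\sum_{j\ne i}\tilde D_j$. The last term has exponent at most $R+\zeta-J$ for bits, and at most $2R+\zeta-\sum_j\tilde D_j$ for qubits. So $\theta$ is exponentially small. Regard $G$ as a vector $\xi$, and put $Z=\sup_{X\in\cA}\big|\|X\xi\|^2-\|X\|_2^2\big|$. Theorem~\ref{KMR} gives
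\begin{equation}\label{Z}
b\,\EE Z\lesssim\theta+\sqrt\theta.
\end{equation}
Replacing each $\Psi_j(u_j)$ by its damped version can only decrease $p(u,z)$. Hence, for all $u$ and $z$ simultaneously,
\begin{equation}\label{pointwise}
p(u,z)\ge\prod_j\tilde q_j(u_j)-Z.
\end{equation}

{\it Step 3: summing over outcomes.} Take any separable measurement. Compress it to the range of $\bigotimes_j\Pi_{B_j}$, which does not change its action on the outputs of $W$. Then refine it into elements $w_y\bigotimes_j|u_{y,j}\rangle\langle u_{y,j}|$, which can only help the receivers. Taking the trace shows that $\sum_yw_y\lesssim b$. For each $j$,
\begin{equation}
\sum_yw_y\prod_{i\ne j}q_i(u_{y,i})\,|u_{y,j}\rangle\langle u_{y,j}|=\Big(\prod_{i\ne j}\Tr\sigma_i\Big)\Pi_{B_j}\le\II,
\end{equation}
so \eqref{T3} applies to this weighted family. Using \eqref{damp} and $\prod_jq_j-\prod_j\tilde q_j\le\sum_j(q_j-\tilde q_j)\prod_{i\ne j}q_i$, we find
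\begin{equation}
\sum_yw_y\prod_j\tilde q_j(u_{y,j})\ge\Tr\sigma-o(1)=1-o(1).
\end{equation}
Put $\alpha_y=w_y\big(\prod_j\tilde q_j(u_{y,j})-Z\big)_+$. By \eqref{Z} and \eqref{pointwise},
\begin{equation}\label{floor}
w_y\,p(u_y,z)\ge\alpha_y\ \text{ for all }y,z,\qquad\sum_y\alpha_y\ge1-o(1),
\end{equation}
where the $o(1)$ does not depend on the measurement.

We also have $\sum_yw_yp(u_y,z)\le\|W\|^2=1+o(1)$. So the outcome distribution of every message is within $o(1)$ of $(\alpha_y)$. This is security for bits.

For qubits, define $O_y$ by $\langle z|O_y|z\rangle=w_yp(u_y,z)$. Then \eqref{floor} says that $O_y\ge\alpha_y\II$. The map
\begin{equation}
\tau\mapsto\sum_y\Tr[(O_y-\alpha_y\II)\tau]\,|y\rangle\langle y|
\end{equation}
is completely positive, so its diamond norm is $\|\sum_y(O_y-\alpha_y\II)\|=o(1)$. The joint state of the reference and the outcome is thus within $o(1)$ of $\tau_T\otimes\sum_y\alpha_y|y\rangle\langle y|$. This is security for qubits.

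Both the correctness error and the security error tend to zero in probability, so some choice of $G$ makes both small.

\subsubsection{Erasure links}

For these links take $\hat\rho_j=\II/d^n$, and fix an erasure pattern with $k=tn+o(n)$ surviving qudits. The link then hands $k$ qudits to the receiver and the others to the environment. Properties \eqref{T1}--\eqref{T3} hold without any projection, with
\begin{equation}
a_j=d^n,\qquad b_j=d^k,\qquad e_j=d^{n-k}\le a_j,\qquad r_j=e_j/n.
\end{equation}
These give the exponents $J_j$ and $s_j$ of Proposition~\ref{rates}(iii). The argument above applies to every sequence of such patterns, so the expected errors vanish uniformly over the typical patterns. The encoder does not depend on the pattern, and the pattern is a classical part of the output. Each error for the actual channel is therefore at most the average of the errors for the individual patterns. This completes the proof of Theorem~\ref{main}.

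\section{Isometric channels and the beamsplitter}

We now drop the assumption of independent links, and consider two receivers $B$ and $C$.

\begin{theorem}\label{iso}
For every finite-dimensional broadcast channel $\cN_{A\to BC}$,
\begin{equation}\label{isoeq}
\kq\le\kb\le\max_\rho\min\{S(B|C),S(C|B)\}_+,
\end{equation}
where the entropies are evaluated on $\cN(\rho)$. Both inequalities are equalities if $\cN$ is an isometry. For a lossless beamsplitter with transmissivity $\eta$, vacuum in the second port, and photon constraint $N$,
\begin{equation}
\kq=\kb=g(N)-g(\max\{\eta,1-\eta\}N).
\end{equation}
\end{theorem}

The last expression is below one bit at every energy. Lupo, Wilde and Lloyd showed that coherent states hide at most $\log e$ bits per use of this channel. With security for every pair of messages, no encoding does better than one bit.

\begin{IEEEproof}
{\it Upper bound.} Take protocols of rate $R>0$ with vanishing errors. Let $\omega_x$ be the outputs and $\bar\omega$ their average. For the beamsplitter, we may truncate each code at a sufficiently large photon number, so that these states are finite dimensional. We claim that
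\begin{equation}\label{claim}
S(\bar\omega_B)\le\EE_xS(\omega_x)+o(n).
\end{equation}
The Holevo bound gives $\log M\le S(\bar\omega)-\EE_xS(\omega_x)+o(n)$, so the claim implies $\log M\le S(C^n|B^n)_{\bar\omega}+o(n)$. The same holds with $B$ and $C$ exchanged. Subadditivity and concavity of conditional entropy then give \eqref{isoeq}, with $\rho$ the average single-use input. For the beamsplitter, replacing $\rho$ by the thermal state $\sigma$ of the same energy changes $S(C|B)$ by $S(\rho\|\sigma)-S(\rho_B\|\sigma_B)\ge0$. The thermal value $g(N)-g(\eta N)$ is nondecreasing in $N$, and the same reasoning applies to $S(B|C)$.

To prove \eqref{claim}, fix $0<\zeta<R$ and an integer $k\ge0$. Let $\omega_{x,k}$ be the part of $\omega_x$ with eigenvalues in $(2^{-(k+1)\zeta n},2^{-k\zeta n}]$. Let $\Pi_k$ project onto the eigenvalues of $\bar\omega_B$ that are at most $2^{-(k+2)\zeta n}$. Put
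\begin{equation}
X_x=\Pi_k\Lambda_x^{1/2}\omega_{x,k}\Lambda_x^{1/2}\Pi_k.
\end{equation}
Then $X_x$ has rank at most $r=2^{(k+1)\zeta n}$, and $\sum_xX_x\le2^{-k\zeta n}\II$. The gentle measurement lemma gives $\EE_x\|X_x-\Pi_k\omega_{x,k}\Pi_k\|_1\to0$.

For each $x$, consider the following LOCC test. Receiver $C$ measures the POVM with density $|v\rangle\langle v|$ relative to the standard complex Gaussian measure. Receiver $B$ accepts with the effect $X_x^v(X_x^v+\lambda)^{-1}$, where $X_x^v=\langle v|X_x|v\rangle$ and $\lambda=1/(nr)$. This effect is supported in $\Pi_k$, and it rejects at most $\lambda r=1/n$ of the trace of $X_x^v$. Averaged over $x$, the test therefore accepts $\omega_x$ with probability at least $\EE_x\Tr[\Pi_k\omega_{x,k}]-o(1)$.

On the other hand, the effect is at most $X_x^v/\lambda$. Gaussian integration gives $\EE_v\Tr[X^v\bar\omega^v]=\Tr[X_B\bar\omega_B]+\Tr[X\bar\omega]$. Averaged over $x$, the test thus accepts $\bar\omega$ with probability at most
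\begin{equation}
nr\big(2^{-(k+2)\zeta n}+2^{-k\zeta n}/M\big)\to0.
\end{equation}
Security now implies that $\EE_x\Tr[\Pi_k\omega_{x,k}]\to0$.

Fix $k_0$, and write $\bar\omega_B$ as the sum of the operators $\tau_k=\EE_x\Tr_C\omega_{x,k}$ for $k<k_0$, and a remainder. Since $\EE_xS(\omega_x)=O(n)$, Markov's inequality bounds the weight of the remainder by $O(1/(k_0\zeta))$. The entropy of this mixture exceeds the average entropy of its components by $O(\log k_0)$ at most. Pinching $\tau_k$ by $\Pi_k$ does not decrease its entropy, and splits it into two pieces. The pieces outside $\Pi_k$ have rank at most $2^{(k+2)\zeta n}$. Together they contribute at most
\begin{equation}
\sum_k(k+2)\zeta n\Tr\tau_k\le\EE_xS(\omega_x)+2\zeta n.
\end{equation}
The pieces $\Pi_k\tau_k\Pi_k$ have weight $o(1)$. Each of them is at most $\bar\omega_B$ in operator order, and so is the remainder. Such a piece of weight $w$ contributes at most $nw\log\dim B$, or $nw\,g(N/w)$ for the beamsplitter. Letting $n\to\infty$, then $k_0\to\infty$, and then $\zeta\to0$ proves \eqref{claim}.

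{\it Lower bound.} Let $V:A\to BC$ be the isometry. Fix an input $\rho$, thermal in the bosonic case, and put $S_+=\max\{S(B),S(C)\}$. Take $R,\zeta>0$ with $R+2\zeta<S(A)-S_+$. By subadditivity, $R<S_+$. Use the code from the proof of Theorem~\ref{main}, with
\begin{equation}
\Psi=(\Pi_B\otimes\Pi_C)V^{\otimes n}\sqrt{\hat\rho},\qquad K=\lceil2^{n(S_++\zeta)}\rceil.
\end{equation}
Then \eqref{close} holds, and joint decoding is exact.

For a product unit vector $u$ in the range of $\Pi_B\otimes\Pi_C$, the matrix $\Psi(u)=\langle u|\Psi$ is a single row. Put $q(u)=\|\Psi(u)\|^2$, and call $u$ light if $q(u)<1/(n\Tr\Pi_B\Tr\Pi_C)$. The normalized rows $\Psi(u)/\sqrt{q(u)}$ of the other vectors form a $2^{O(n)}$-Lipschitz image of a subset of a product of two spheres. By the volume bound for nets, this set has $\Gamma^2\lesssim2^{nS_+}$. By Lemma~\ref{tensor}, its tensor product with $\cA_0$ has $\Gamma^2\lesssim(2^{nS_+}+M)/K\lesssim2^{-n\zeta}$. Theorem~\ref{KMR} gives $p(u,z)\ge(1-o(1))q(u)$, uniformly in $z$ and in the vectors $u$ that are not light. In any separable measurement, $\sum_yw_yq(u_y)=1-o(1)$, and the light outcomes contribute at most $1/n$ to this sum. So \eqref{floor} holds, and security follows as before.
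\end{IEEEproof}

\section{Discussion}

Under the conditions of Theorem~\ref{exact}(a) and (b), hiding over independent links has a simple accounting. Each receiver who measures loses information at the discord rate of that receiver's link, and one receiver can wait for the others before measuring. The total loss is the rate at which bits can be hidden. The converse needs only one round of communication, while the codes withstand every separable measurement.

Several cases remain open. When $J<\Rb(D)$, our bounds on the bit-hiding capacity do not meet. Classical messages can survive noise that destroys coherent information, so other codes should help in that regime. We do not know whether the assumption $S(E_j)\le S(A_j)$ in Theorem~\ref{main} can be removed. For noise that is correlated between the receivers, such as the global depolarizing channel considered in \cite{LWL16}, Theorem~\ref{iso} gives only an upper bound. Finally, our codes are random, and it would be useful to reach the same rates with efficient encoders and decoders.

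\appendix[Concentration inequalities]

For a bounded set $\cA$ of complex matrices, put $\phi(\cA)=\sup_{X\in\cA}\|X\|_2$ and $\nu(\cA)=\sup_{X\in\cA}\|X\|$. Let $\mathsf N(\cA,\delta)$ be the smallest size of a $\delta$-net of $\cA$ in operator norm, with centers in $\cA$. Define
\begin{equation}\label{Gamma}
\Gamma(\cA)=\nu(\cA)+\int_0^\infty\sqrt{\ln\mathsf N(\cA,\delta)}\,d\delta.
\end{equation}
The volume bound for nets says that the unit ball of $\mathbb C^k$, or any subset of it, has a Euclidean $\delta$-net of size at most $(1+2/\delta)^{2k}$.

The following theorem is due to Krahmer, Mendelson and Rauhut. It is obtained by integrating the tail bound of \cite[Theorem 3.1]{KMR14} and inserting the entropy integral \cite[Eq.~(2.1)]{KMR14}.

\begin{theorem}[\cite{KMR14}]\label{KMR}
For a standard complex Gaussian vector $\xi$,
\begin{equation}
\EE\sup_{X\in\cA}\big|\|X\xi\|^2-\|X\|_2^2\big|\le c\,\Gamma(\cA)\big(\Gamma(\cA)+\phi(\cA)\big).
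\end{equation}
\end{theorem}

For a fixed matrix $X$, the set $\{X\otimes z^{\mathsf T}:z\in\mathbb C^L,\ \|z\|=1\}$ has $\Gamma\le c\sqrt L\|X\|$ by the volume bound. Hence, if $\|X\|_2\le1$ and $G$ is a standard complex Gaussian matrix with $L$ columns,
\begin{equation}\label{opnorm}
\EE\big\|G^\dagger X^\dagger XG-\|X\|_2^2\,\II\big\|\le c\big(\sqrt L\|X\|+L\|X\|^2\big).
\end{equation}

\begin{lemma}\label{tensor}
The set $\cA=\{X_0\otimes\cdots\otimes X_\ell:X_j\in\cA_j\}$ satisfies $\phi(\cA)=\prod_j\phi(\cA_j)$ and
\begin{equation}
\Gamma(\cA)\le(\ell+1)\sum_{i=0}^\ell\Gamma(\cA_i)\prod_{j\ne i}\nu(\cA_j).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Both radii are multiplicative. Take a net of each $\cA_i$ at scale $\delta/\big((\ell+1)\prod_{j\ne i}\nu(\cA_j)\big)$. Replacing one factor at a time shows that the product of these nets is a $\delta$-net of $\cA$. Now use the subadditivity of the square root, and integrate over $\delta$.
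\end{IEEEproof}

\begin{lemma}\label{linear}
Let $u\mapsto X(u)$ be a linear or antilinear map from $\mathbb C^k$ to the $d_1\times d_2$ matrices. Let $X_1,\dots,X_k$ be the images of an orthonormal basis, and put $v=\max\{\|\sum_iX_iX_i^\dagger\|,\|\sum_iX_i^\dagger X_i\|\}$. Then the image $\cA$ of the unit ball satisfies
\begin{equation}
\Gamma(\cA)\le c\sqrt{v\ln(d_1+d_2)}\,\ln(2k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $w=\sqrt{v\ln(d_1+d_2)}$. The Cauchy--Schwarz inequality gives $\nu(\cA)\le\sqrt v\le cw$. The bound for matrix Gaussian series \cite[Theorem 4.1.1]{Tropp15} gives $\EE\|X(\xi)\|\le cw$. The dual Sudakov inequality \cite[Section 3.3]{LT91} states that, for any seminorm, the Euclidean unit ball has a $\delta$-net of size $\exp(c\,m^2/\delta^2)$, where $m$ is the mean seminorm of a standard Gaussian vector. Hence $\sqrt{\ln\mathsf N(\cA,\delta)}\le cw/\delta$. The integrand in \eqref{Gamma} vanishes for $\delta\ge\nu(\cA)$, so the range $\delta\ge w/\sqrt k$ contributes at most $cw\ln(2k)$. For smaller $\delta$, the volume bound gives $\ln\mathsf N(\cA,\delta)\le2k\ln(1+cw/\delta)$, and this range contributes at most $cw\sqrt{\ln(2k)}$.
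\end{IEEEproof}

\end{document}
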